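# A Short Proof of the Refined Cramér Type Moderate Deviation Theorem for General Self-normalized Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Shao and Shi (2022) obtained a skewness-corrected moderate deviation theorem for $\sum X_i/(\sum Y_i^2)^{1/2}$, where the pairs $(X_i,Y_i)$ are independent. We give a short proof whose only outside ingredient is the classical Berry–Esseen theorem. Large observations are resampled, and a pathwise inequality bounds their effect by an independent shift. The remainder from linearizing the square root is controlled by cutting the sample in two. One change of measure covers the whole range, and two hypotheses of the original theorem turn out to be unnecessary.

*Keywords:* moderate deviation, self-normalized sums, conjugate method, Berry–Esseen theorem.

## 1. Introduction

Consider independent centered random variables $X_1,\dots,X_n$ whose variances add up to one, and write $S_n=\sum X_i$ and $V_n^2=\sum X_i^2$. Student's statistic is an increasing function of the self-normalized sum $S_n/V_n$, so tail estimates pass from one to the other.

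Cramér (1938) estimated the relative error of the normal approximation to $S_n$ under exponential moments. For $S_n/V_n$ three moments suffice. Shao (1999) showed this for identically distributed summands, and Jing, Shao and Wang (2003) proved in general that

$$
\frac{\mathbb P(S_n\ge xV_n)}{1-\Phi(x)}=1+O(1)(1+x)^3\sum_{i=1}^n\mathbb E|X_i|^3,\qquad 0\le x\le\Big(\sum_{i=1}^n\mathbb E|X_i|^3\Big)^{-1/3}.
$$

Here $\Phi$ is the standard normal distribution function. Wang (2011) identified the skewness correction. Gao, Shao and Shi (2022) extended Wang's expansion to denominators built from a second sequence $Y_i$, and applied it to dependent data and to winsorized means.

The proof of Gao, Shao and Shi, the only one of the general theorem known to us, divides the problem into several regimes. For $x\le3$ it uses the Berry–Esseen bound for U-statistics of Alberink (2000). For $x>3$ and $V_n$ near one, it uses the randomized concentration inequality of Shao and Zhou (2016), which rests on Stein's method, together with mixed moment estimates for unbounded variables. Three further regions of $V_n$ are then estimated separately.

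We replace this analysis by two observations.

1. Suppose each large pair is replaced by a fresh copy conditioned to be small. The effect of all the discarded values can be bounded through a single variable that is independent of the new sample. Only bounded variables then have to be tilted.
2. The quadratic remainder is at most the larger of two variables, each depending on one half of the sample. Given that half, the classical Berry–Esseen theorem applies to the other half. No randomized concentration inequality is needed.

Several ingredients come from earlier work. Linearization of $V_n$ followed by the conjugate method is the approach of the self-normalized papers cited above. Inequality (3.2) is a version of Lemma 2.1 of Wang (2011), and the completion of the square in Section A.1 is from Gao, Shao and Shi. Both are proved again here.

Proposition 3.1 extends the familiar fact that deleting $k$ observations lowers the threshold at most to $\sqrt{x^2-k}$; see Jing, Shao and Wang (2003). Liu, Shao, Shi and Xu (2026, Section 4) and Wu, Guo and Zhou (2026) combine that fact with conditioning on the large observations when $Y_i=X_i$. Their arguments are the closest precedents for the first observation. The second adapts a standard device from local large deviations, in which one half of a walk is large and the other supplies anti-concentration; see Caravenna and Doney (2019) and Berger (2019). A division into finitely many blocks also appears in the treatment of a Studentized denominator in arXiv:2612.09246, Section 10.4.

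Section 2 states the theorem, and Section 3 deduces it from two propositions. These are proved in Appendix A, using two lemmas proved in Appendix B.

## 2. Main Results

From now on $(X_i,Y_i)$, $1\le i\le n$, are independent pairs with

$$
\mathbb EX_i=0,\qquad \sum_{i=1}^n\mathbb EX_i^2=\sum_{i=1}^n\mathbb EY_i^2=1,\qquad \ell_i:=\mathbb E|X_i|^3+\mathbb E|Y_i|^3<\infty. \tag{2.1}
$$

Put $S_n=\sum X_i$, $V_n^2=\sum Y_i^2$ and $L_{3,n}=\sum\ell_i$. Let $g(y)=\min(|y|^3,y^4)$. For $x>0$ and $c_0\ge0$, define

$$
\begin{aligned}
\delta_{x,i}&=\mathbb E\,g\big((1+x)X_i\big)+\mathbb E\,g\big((1+x)Y_i\big),\\
r_{x,i}&=\mathbb E\Big[\exp\Big\{\min\Big(\frac{X_i^2}{Y_i^2+c_0\mathbb EY_i^2},\,2xX_i\Big)\Big\}\mathbf 1\big((1+x)|X_i|>1\big)\Big].
\end{aligned}
$$

A ratio with zero denominator is read as $+\infty$. Finally, let $R_x=\sum(\delta_{x,i}+r_{x,i})$.

**Theorem 2.1.** *There are absolute constants $0<c_1\le1/4$ and $A>0$ with the following property. Assume (2.1), and let $c_0\ge0$ and $x>0$ satisfy $R_x<\infty$ and*

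$$
(1+x)L_{3,n}\le c_1,\qquad x\max_i\ell_i^{1/3}\le\min\Big(\frac14,\frac1{2\sqrt{c_0}}\Big). \tag{2.2}
$$

*Then, for every $|c|\le x/5$,*

$$
\mathbb P(S_n\ge xV_n+c)=[1-\Phi(x+c)]\,\Psi_x^*\,e^{O_1R_x}\big(1+O_2(1+x)L_{3,n}\big), \tag{2.3}
$$

*where $|O_1|\le A$, $|O_2|\le A$ and*

$$
\Psi_x^*=\exp\Big\{x^3\Big(\frac43\gamma^3\sum_{i=1}^n\mathbb EX_i^3-2\gamma^2\sum_{i=1}^n\mathbb E[X_iY_i^2]\Big)\Big\},\qquad \gamma=\frac12\Big(1+\frac cx\Big).
$$

**Remark 2.1.** This contains Theorem 2.1 of Gao, Shao and Shi (2022). Their exponential moment condition is equivalent to $R_x<\infty$, because the exponent in $r_{x,i}$ is at most $2$ when $(1+x)|X_i|\le1$. They also assume $x^{-2}R_x\le c_1$ and $\max_i r_{x,i}\le c_1$, and neither is used here. As in their theorem, the constants do not depend on $c_0$.

## 3. Proofs

Below, $C$ and the constants implied by $O(\cdot)$ are absolute and may change from line to line. We start with $c_1=1/64$ and decrease it finitely many times, which does not affect these constants. Abbreviate

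$$
b=1+x,\quad z=x+c,\quad L=L_{3,n},\quad \delta_i=\delta_{x,i},\quad \delta=\sum\delta_i,\quad \Pi=[1-\Phi(z)]\Psi_x^*.
$$

Thus $4x/5\le z\le6x/5$ and $bL\le c_1$.

### 3.1. Preliminaries

We use the Berry–Esseen theorem in the following form (Petrov, 1975, Chapter V). If the $Z_i$ are independent, their sum has mean $\mu$ and variance $\tau^2>0$, and $Z$ is standard normal, then for every interval $J$,

$$
\Big|\mathbb P\Big(\sum Z_i\in J\Big)-\mathbb P(\mu+\tau Z\in J)\Big|\le C\tau^{-3}\sum\mathbb E|Z_i|^3. \tag{BE}
$$

By (2.2), $b\ell_i^{1/3}\le L^{1/3}+1/4\le1/2$. Hence

$$
\delta_i\le b^3\ell_i\le\tfrac18,\qquad \delta\le b^3L. \tag{3.1}
$$

For $0<\varepsilon\le1$ we have $|y|^3\le\varepsilon y^2+g(y)/\varepsilon$, as one sees by separating $|y|\le\varepsilon$ from $|y|>\varepsilon$. Therefore $b^3L\le2\varepsilon b^2+\delta/\varepsilon$, and the choice $\varepsilon=bL/4$ gives

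$$
b^4L^2\le8\delta. \tag{3.2}
$$

For $y\ge0$, let $m(y)=e^{y^2/2}[1-\Phi(y)]=\int_0^\infty e^{-yt}\,d\Phi(t)$. The integral shows that

$$
m(y)\ge\frac1{C(1+y)},\qquad |m'(y)|\le\frac C{(1+y)^2}. \tag{3.3}
$$

Put $\alpha=\sum\mathbb EX_i^3$ and $\beta=\sum\mathbb E[X_iY_i^2]$, so that $|\alpha|,|\beta|\le L$. Since $z=2\gamma x$,

$$
\log\Psi_x^*=\alpha z^3/6-\beta xz^2/2. \tag{3.4}
$$

In particular $|\log\Psi_x^*|\le1.01x^3L\le0.02x^2$. As $z^2/2\le0.72x^2$, (3.3) yields

$$
\Pi\ge\frac{e^{-0.74x^2}}{Cb}\ge\frac{e^{-3x^2/4}}{C}. \tag{3.5}
$$

### 3.2. Proof of Theorem 2.1

Let $M_i=b\max(|X_i|,|Y_i|)$ and $B_i=\{M_i>1\}$. Then

$$
\mathbb P(B_i)\le\mathbb Eg(M_i)\le\delta_i\le\tfrac18. \tag{3.6}
$$

Take pairs $(X_i',Y_i')$, independent of each other and of the data, with the law of $(X_i,Y_i)$ given $B_i^c$. Define the resampled pairs

$$
(\xi_i,\eta_i)=\begin{cases}(X_i,Y_i)&\text{on }B_i^c,\\ (X_i',Y_i')&\text{on }B_i,\end{cases}
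$$

so that $|\xi_i|,|\eta_i|\le1/b$. Set

$$
S=\sum\xi_i,\qquad V^2=\sum\eta_i^2,\qquad W=S-\frac x2(V^2+1)-c.
$$

The discarded values enter only through

$$
K=\sum_{i=1}^n(k_i+5)\mathbf 1(B_i),\qquad k_i=\max_{0\le t\le x}(2tX_i-t^2Y_i^2)\ge0.
$$

Note that either $K=0$ or $K\ge5$.

Whatever the value of $(\mathbf 1(B_i),X_i\mathbf 1(B_i),Y_i\mathbf 1(B_i))$, the conditional law of $(\xi_i,\eta_i)$ is that of $(X_i',Y_i')$. Different indices are independent, so **$K$ is independent of $(W,V)$**.

The first proposition below deals with the discarded values, and the second with the bounded sample. Their proofs are in Sections A.1 and A.2.

**Proposition 3.1.** *We have $\mathbb Ee^K\le e^{CR_x}$. Moreover, on the event $\{S_n\ge xV_n+c,\ K\le3x^2/4\}$,*

$$
W\ge-\frac{3K}{4x}-\frac32x(V-1)^2. \tag{3.7}
$$

**Proposition 3.2.** *We have*

$$
\mathbb P(W\ge0)=\Pi\,e^{O(\delta)}\big(1+O(bL)\big). \tag{3.8}
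$$

*With $H(u)=(1+Cbu)e^{(z+b/30)u}$, we also have, for every $u\ge0$,*

$$
\mathbb P\Big(W\ge-u-\frac32x(V-1)^2\Big)\le\Pi\,e^{C\delta}(1+CbL)\,H(u). \tag{3.9}
$$

*Lower bound.* If $K=0$, then $(S_n,V_n)=(S,V)$. If also $W\ge0$, then $S_n\ge xV_n+c$, because $V\le(V^2+1)/2$. By (3.6), $\mathbb P(K=0)\ge\prod(1-\delta_i)\ge e^{-2\delta}$. Independence and (3.8) give

$$
\mathbb P(S_n\ge xV_n+c)\ge\Pi\,e^{-C\delta}(1-CbL). \tag{3.10}
$$

*Upper bound.* Use (3.7), condition on $K$, and apply (3.9) with $u=3K/(4x)$. This gives

$$
\mathbb P(S_n\ge xV_n+c)\le\mathbb P\big(K>\tfrac34x^2\big)+\Pi e^{C\delta}(1+CbL)\,\mathbb E\Big[H\Big(\frac{3K}{4x}\Big)\mathbf 1\big(K\le\tfrac34x^2\big)\Big].
$$

Since $e^K\le2(e^K-1)$ when $K>0$, (3.5) shows that

$$
\mathbb P\big(K>\tfrac34x^2\big)\le2e^{-3x^2/4}(\mathbb Ee^K-1)\le C\Pi(\mathbb Ee^K-1).
$$

For the other term, note that $H(0)=1$. If $0<K\le3x^2/4$, then $K\ge5$ forces $x>2$, so $b\le3x/2$ and $z+b/30\le5x/4$. In that case

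$$
H\Big(\frac{3K}{4x}\Big)\le(1+CK)e^{15K/16}\le C(e^K-1).
$$

Combining these estimates,

$$
\mathbb P(S_n\ge xV_n+c)\le\Pi e^{C\delta}(1+CbL)\big[1+C(\mathbb Ee^K-1)\big]\le\Pi e^{CR_x}(1+CbL). \tag{3.11}
$$

The last step uses Proposition 3.1, the bound $\delta\le R_x$, and $1+C(y-1)\le y^C$ for $y,C\ge1$.

By (3.10) and (3.11), for a suitable absolute $A$ the probability lies between the values of $\Pi e^{\theta R_x}(1+\theta bL)$ at $\theta=-A$ and $\theta=A$. The intermediate value theorem gives (2.3). ∎

## Appendix A. Proofs of the Propositions

### A.1. Proof of Proposition 3.1

If $bX_i\le1$, then $k_i\le2$. If $bX_i>1$, then $k_i\le2xX_i$, and completing the square gives

$$
k_i\le\frac{X_i^2}{Y_i^2+c_0\mathbb EY_i^2}+c_0x^2\mathbb EY_i^2.
$$

By (2.2), the last term is at most $c_0x^2\ell_i^{2/3}\le1/4$. Hence $\mathbb E[e^{k_i}\mathbf 1(B_i)]\le e^2(\delta_i+r_{x,i})$, and

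$$
\mathbb Ee^K\le\prod_{i=1}^n\big(1+e^7(\delta_i+r_{x,i})\big)\le e^{CR_x}.
$$

We turn to (3.7). Let $N=\sum\mathbf 1(B_i)$ and $0\le t\le x$. Since $2t\xi_i-t^2\eta_i^2\ge-3$, a term-by-term comparison gives

$$
2tS_n-t^2V_n^2\le2tS-t^2V^2+K-2N.
$$

When $S_n\ge xV_n+c$, the left side is at least $x^2-(x-tV_n)^2+2tc$. Therefore

$$
2t(S-c)\ge t^2V^2+x^2-K+2N-(x-tV_n)^2. \tag{A.1}
$$

*Case $V_n\le1$.* From $V^2\le V_n^2+N/b^2$ we get $0\le1-V_n\le|V-1|+\sqrt N/b$. Thus $x^2(1-V_n)^2\le2x^2(V-1)^2+2N$. Taking $t=x$ in (A.1) gives

$$
2xW\ge-K-2x^2(V-1)^2,
$$

which implies (3.7).

*Case $V_n>1$.* Take $t=x/V_n$ in (A.1). Then

$$
S-c\ge\frac12\Big(tV^2+\frac{x^2-K}t\Big)\ge V\sqrt{x^2-K}\ge V\Big(x-\frac{2K}{3x}\Big),
$$

because $\sqrt{1-y}\ge1-2y/3$ on $[0,3/4]$. Equivalently,

$$
2xW\ge-x^2(V-1)^2-\tfrac43KV.
$$

The inequality $(4V-5)^2\ge0$ can be written as $\frac43V\le\frac32+\frac83(V-1)^2$. Since $K\le3x^2/4$, it gives $\frac43KV\le\frac32K+2x^2(V-1)^2$, and (3.7) follows. ∎

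### A.2. Proof of Proposition 3.2

Write $\zeta_i=\xi_i-x\eta_i^2/2$, so that $W=\sum\zeta_i-x/2-c$. For $0\le s\le2b$, define

$$
\Lambda(s)=\log\mathbb Ee^{sW},\qquad d\mathbb P_s=e^{sW-\Lambda(s)}\,d\mathbb P,
$$

and let $\mathbb E_s$ be expectation under $\mathbb P_s$. The pairs $(\xi_i,\eta_i)$ remain independent under $\mathbb P_s$. Since $|s\zeta_i|\le3$, the new law of each pair has density at most $e^6$ with respect to the old one. Together with $|\zeta_i|\le|\xi_i|+|\eta_i|$ and (3.6), this gives

$$
\mathbb E_s\big(|\zeta_i|^3+|\eta_i|^3\big)\le C\ell_i,\qquad b^4\,\mathbb E_s\big(\zeta_i^4+\eta_i^4\big)\le C\delta_i. \tag{A.2}
$$

We need two lemmas, which are proved in Appendix B.

**Lemma A.1.** *We have $\Lambda(z)=-z^2/2+\log\Psi_x^*+O(\delta)$. For $0\le s\le2b$,*

$$
\Lambda'(s)=s-z+O(b^2L),\qquad \Lambda''(s)=1+O(bL),\qquad \mathbb E_sV^2=1+O(bL).
$$

**Lemma A.2.** *Let $0\le s\le2b$, and let $I_1,I_2$ partition $\{1,\dots,n\}$. There are variables $D_1,D_2\ge0$, with $D_j$ a function of $(\eta_i)_{i\in I_j}$, such that*

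$$
\frac32x(V-1)^2\le\frac{\max(D_1,D_2)}b,\qquad \mathbb E_se^{3D_j}\le e^{C\delta}.
$$

*Step 1: the choice of tilt.* By Lemma A.1, $\Lambda'(2b)\ge(4/5-Cc_1)b>0$. If $\Lambda'(0)\le0$, let $h\in[0,2b]$ be a zero of $\Lambda'$. Otherwise let $h=0$. In the latter case $0<\Lambda'(0)\le-z+Cb^2L$, so $4x/5\le Cc_1b$. For small $c_1$ this forces $b\le2$, and then $\Lambda'(0)=O(L)$. In both cases, Lemma A.1 gives

$$
\mathbb E_hW=\Lambda'(h)=O(L),\qquad h=z+O(b^2L),\qquad \sigma^2:=\operatorname{Var}_hW=1+O(bL). \tag{A.3}
$$

For small $c_1$ we thus have $h\le z+b/30$ and $\sigma^2\ge3/4$.

Between $h$ and $z$ we have $\Lambda'=O(b^2L)$, so $\Lambda(h)=\Lambda(z)+O(b^4L^2)$. By (3.2) and Lemma A.1,

$$
e^{\Lambda(h)}m(z)=\Pi\,e^{O(\delta)}. \tag{A.4}
$$

*Step 2: the main term.* The function $w\mapsto e^{-hw}\mathbf 1(w\ge0)$ takes values in $[0,1]$, and its upper level sets are intervals. Apply (BE) to these sets and integrate over the level. By (A.2) and (A.3),

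$$
\mathbb E_h\big[e^{-hW}\mathbf 1(W\ge0)\big]=m(h\sigma)+O(L).
$$

Now $h\sigma=z+O(b^2L)$, so for small $c_1$ every $y$ between $h\sigma$ and $z$ satisfies $1+y\ge b/2$. By (3.3), $m(h\sigma)=m(z)+O(L)$ and $m(z)\ge1/(Cb)$. Consequently

$$
\mathbb P(W\ge0)=e^{\Lambda(h)}\,\mathbb E_h\big[e^{-hW}\mathbf 1(W\ge0)\big]=e^{\Lambda(h)}m(z)\big(1+O(bL)\big).
$$

With (A.4), this proves (3.8).

*Step 3: cutting the sample in two.* For small $c_1$, (A.2) gives $\operatorname{Var}_h\zeta_i\le CL^{2/3}\le1/4$. Let $I_1$ be the shortest initial segment of indices on which these variances add up to at least $1/4$, and let $I_2$ be its complement. The variance on $I_1$ is at most $1/2$, so that on $I_2$ is at least $1/4$. By (BE), for every interval $J$ of length $|J|$,

$$
\mathbb P_h\Big(\sum_{i\in I_j}\zeta_i\in J\Big)\le|J|+CL,\qquad j=1,2. \tag{A.5}
$$

Take $D_1,D_2$ from Lemma A.2 with $s=h$. Then

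$$
\Big\{-u-\frac32x(V-1)^2\le W<0\Big\}\subset E_1\cup E_2,\qquad E_j=\{-u-D_j/b\le W<0\}.
$$

On $E_j$ we have $e^{-hW}\le e^{hu+2D_j}$. Conditioning on the pairs indexed by $I_j$ fixes $D_j$. The event $E_j$ then confines the sum of the $\zeta_i$ over the other block to an interval of length $u+D_j/b$. By (A.5),

$$
\begin{aligned}
\mathbb P(E_j)&=e^{\Lambda(h)}\,\mathbb E_h\big[e^{-hW}\mathbf 1(E_j)\big]\\
&\le b^{-1}e^{\Lambda(h)+hu}\,\mathbb E_h\big[e^{2D_j}(bu+D_j+CbL)\big].
\end{aligned}
$$

Since $ye^{2y}\le e^{3y}-1$ for $y\ge0$, Lemma A.2 gives $\mathbb E_h[D_je^{2D_j}]\le e^{C\delta}-1\le C\delta e^{C\delta}$. Using $b^{-1}\le Cm(z)$ and (A.4), we obtain

$$
\mathbb P(E_j)\le C\,\Pi\,e^{C\delta+hu}(bu+\delta+bL).
$$

Add these two bounds to (3.8). Since $h\le z+b/30$ and

$$
1+C(bu+\delta+bL)\le e^{C\delta}(1+CbL)(1+Cbu),
$$

we arrive at (3.9). ∎

## Appendix B. Proofs of the Lemmas

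### B.1. Proof of Lemma A.1

Let $f$ be a monomial in two variables with coefficient one. By the construction of $(\xi_i,\eta_i)$ and (3.6),

$$
\begin{aligned}
|\mathbb Ef(b\xi_i,b\eta_i)-\mathbb Ef(bX_i,bY_i)|&\le\mathbb E[(1+M_i^3)\mathbf 1(B_i)]\le2\delta_i &&\text{if }\deg f\le3,\\
|\mathbb Ef(b\xi_i,b\eta_i)|&\le\mathbb E[M_i^4\mid B_i^c]\le2\delta_i &&\text{if }\deg f\ge4.
\end{aligned} \tag{B.1}
$$

Fix $i$ and put $a_j=\mathbb E(b\zeta_i)^j$. Expanding the powers of $b\zeta_i=b\xi_i-\frac x{2b}(b\eta_i)^2$ and applying (B.1), we find

$$
\begin{aligned}
a_1&=-\tfrac12bx\,\mathbb EY_i^2+O(\delta_i),\\
a_2&=b^2\big(\mathbb EX_i^2-x\,\mathbb E[X_iY_i^2]\big)+O(\delta_i),\\
a_3&=b^3\,\mathbb EX_i^3+O(\delta_i).
\end{aligned}
$$

By (B.1), (A.2) and the Cauchy–Schwarz inequality,

$$
|a_1|\le|\mathbb E\,b\xi_i|+\mathbb E(b\eta_i)^2\le C\sqrt{\delta_i},\qquad a_2\le C\sqrt{\delta_i}.
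$$

The second and third cumulants of $b\zeta_i$ are $a_2-a_1^2$ and $a_3-3a_1a_2+2a_1^3$. They therefore equal $a_2+O(\delta_i)$ and $a_3+O(\delta_i)$. Summing over $i$ gives $\Lambda^{(j)}(0)=p^{(j)}(0)+O(\delta/b^j)$ for $0\le j\le3$, where

$$
p(s)=-zs+(1-x\beta)\frac{s^2}2+\alpha\frac{s^3}6.
$$

Next, $\Lambda^{(4)}(s)$ is the sum of the fourth cumulants of the $\zeta_i$ under $\mathbb P_s$. By (A.2) it is $O(\delta/b^4)$ on $[0,2b]$. Taylor's formula now yields

$$
\Lambda^{(j)}(s)=p^{(j)}(s)+O(\delta/b^j),\qquad 0\le s\le2b,\quad j=0,1,2.
$$

The three assertions about $\Lambda$ follow from (3.4), $|\alpha|,|\beta|\le L$ and $\delta\le b^3L$.

Finally, (B.1) gives $\mathbb E_0V^2=1+O(\delta/b^2)=1+O(bL)$. By Hölder's inequality and (A.2),

$$
\frac d{ds}\mathbb E_sV^2=\sum_{i=1}^n\operatorname{Cov}_s(\eta_i^2,\zeta_i)=O(L).
$$

Integrating from $0$ to $s\le2b$ proves the last assertion. ∎

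### B.2. Proof of Lemma A.2

Let $\rho(y)=\min(y^2,|y|)$. This function increases with $|y|$, and

$$
a\rho(y)\le\rho(ay)\le a^2\rho(y)\quad(a\ge1),\qquad \rho(y)\le3\log\cosh y. \tag{B.2}
$$

The last inequality follows by integrating $\tanh y\ge\frac34\min(y,1)$ for $y\ge0$. Also $(V-1)^2\le\rho(V^2-1)$, because $V+1\ge\max(1,|V-1|)$.

Write

$$
V^2-1=v+\frac{U_1+U_2}{b^2},\qquad v=\mathbb E_sV^2-1,\qquad U_j=b^2\sum_{i\in I_j}(\eta_i^2-\mathbb E_s\eta_i^2).
$$

Then $|V^2-1|\le3\max(|v|,|U_1|/b^2,|U_2|/b^2)$, so (B.2) gives

$$
b^2(V-1)^2\le9\max\big(b^2v^2,\rho(U_1),\rho(U_2)\big).
$$

Since $x\le b$, the first assertion holds with $D_j=14\big(b^2v^2+\rho(U_j)\big)$.

By Lemma A.1 and (3.2), $b^2v^2\le Cb^4L^2\le C\delta$. Hence (B.2) gives

$$
e^{3D_j}\le e^{C\delta}\cosh(126\,U_j).
$$

Under $\mathbb P_s$ the summands of $U_j$ are independent, centered and at most one in absolute value. For $|y|\le1$ we have $e^{ay}\le1+ay+e^{|a|}y^2$. Thus, by (A.2),

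$$
\mathbb E_se^{\pm126\,U_j}\le\prod_{i\in I_j}\big(1+Cb^4\mathbb E_s\eta_i^4\big)\le e^{C\delta}.
$$

This proves the second assertion. ∎
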